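# A sharp threshold for the minimum-scaling parameter in short-step affine-scaling trust-region methods for convex bound-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum-scaling of Kanzow and Klug contains a parameter $\gamma>0$, and we show that this parameter has a critical value. We consider equations $F(x)=0$ on a bounded box for which $f=\|F\|^2/2$ is convex with an $L$-Lipschitz gradient. The method takes short trust-region steps: Cauchy steps or, for affine $F$, safeguarded exact steps. For every $\gamma$ its iterates converge without any nondegeneracy condition. If $\gamma L<1$, the error in $f$ is $O(1/k)$, and the dimension enters only through an entropy distance from the starting point to a minimizer. If $\gamma L>1$, a dimension-free rate with a smaller positive exponent survives, and we construct linear systems which prove that the exponent must be smaller than one. With the Coleman–Li scaling there is no dimension-free rate at all. For $\gamma L>1$ the same construction gives a polynomial lower bound for the method of Sun and Zhu with bounded radii, of a degree that tends to infinity with $\gamma L$.

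**Key words:** bound constraint; trust region; affine scaling; minimum-scaling; lower bound

## 1 Introduction

This paper concerns affine-scaling methods for the system

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbf R^n\mid l_i\le x_i\le u_i,\ i=1,\dots,n\},\tag{1.1}$$

where $F:\mathbf R^n\to\mathbf R^n$ is continuously differentiable. These methods decrease $f=\|F\|^2/2$ through interior points of $\Omega$.

Bellavia, Macconi and Morini [2] and Zhu [3] treated (1.1) with the scaling of Coleman and Li [4]. Kanzow and Klug [5, 6] introduced the minimum-scaling, which depends on a constant $\gamma>0$. Its known benefit is fast local convergence without strict complementarity. Sun and Zhu [1] combined it with nonmonotone interior backtracking. They asserted that it also gives stronger *global* convergence than the Coleman–Li scaling when nondegeneracy is not assumed. Their theorems, however, state only that the scaled gradient tends to zero, and Example 2.1 below shows that they fail as printed. In these papers $\gamma$ is an arbitrary positive constant. The experiments in [7] use $\gamma=1$.

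We show that a global advantage does exist for short steps on convex problems, and we find the values of $\gamma$ for which it is complete. Take linear systems on $[0,1]^n$, with $n$ arbitrary, whose matrix norm, initial residual and initial entropy distance to a minimizer are at most one. Let $\beta$ be the best exponent in a bound $f(x_k)-\min_\Omega f=O(k^{-\beta})$ that is uniform over this class. For Algorithm 2.1 with a constant step parameter we prove the following (Corollary 4.1).

| Scaling | Exponent |
|---|---|
| minimum-scaling, $0<\gamma\le1$ | $\beta=1$ |
| minimum-scaling, $\gamma>1$ | $1/(2\gamma-1)\le\beta<1$, and $\beta\to0$ as $\gamma\to\infty$ |
| Coleman–Li scaling | $\beta=0$ |

The upper bounds hold for every convex $f$ with an $L$-Lipschitz gradient on a bounded box, with $\gamma L$ in place of $\gamma$. They use Cauchy steps in general, and also safeguarded exact steps when $F$ is affine. The lower bound construction applies as well to the method of [1] with bounded radii.

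The closest earlier results that we know concern scalings that depend on the position alone, which corresponds to $\gamma=0$. There the Kullback–Leibler divergence is a classical Lyapunov function; see Eggermont [8] and Alvarez, Bolte and Brahic [9]. Bomze et al. [10] prove convergence to the solution set of convex problems for Hessian barrier methods. Malitsky and Posch [11] prove convergence of the iterates and an $O(1/k)$ rate for entropic mirror descent on the orthant. We borrow this Lyapunov function. The minimum-scaling depends on the gradient and can increase it, and our results measure that increase. The bidiagonal matrix in our examples resembles Nesterov's worst-case quadratic [12], but it is used differently: the slowdown comes from passing the residual to larger and larger groups of variables.

Section 2 describes the methods. Section 3 proves the convergence results, and Section 4 proves the lower bounds.

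## 2 Algorithms

We write $\|\cdot\|$ for the Euclidean norm, $g=\nabla f$, $y^-=\max\{0,-y\}$ and $\delta_i(x)=\min\{x_i-l_i,u_i-x_i\}$. The minimum-scaling is $D(x)=\operatorname{diag}(d_1,\dots,d_n)$ with

$$d_i=\min\{x_i-l_i+\gamma\max\{0,-g_i\},\ u_i-x_i+\gamma\max\{0,g_i\}\}.\tag{2.1}$$

It satisfies

$$\delta_i\le d_i\le\delta_i+\gamma|g_i|,\qquad d_i\le u_i-x_i\ \text{ if }g_i\le0,\qquad d_i\le x_i-l_i\ \text{ if }g_i\ge0.\tag{2.2}$$

On a bounded box the Coleman–Li scaling is the limit $\gamma\to\infty$. Its entries are $u_i-x_i$, $x_i-l_i$ or $\delta_i$, according as $g_i<0$, $g_i>0$ or $g_i=0$. The trust-region subproblem is

$$\min\ g^Tp+\tfrac12p^TBp\qquad\text{s.t.}\quad\|D^{-1/2}p\|\le\Delta .\tag{2.3}$$

The method of [1] solves (2.3) exactly with $B=F'^TF'$. It then takes the first $\alpha\in\{1,\omega,\omega^2,\dots\}$ for which $x+\alpha p$ is feasible and passes a nonmonotone Armijo test with parameter less than $1/2$. The radius is reduced only if the ratio of actual to predicted decrease is below some $\eta_1<1$.

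Theorems 3.1 and 3.2 of [1] state that $\|D_k^{1/2}g_k\|\to0$. This can fail through jamming at the boundary, a phenomenon known from Wächter and Biegler [13].

**Example 2.1** Let $\Omega=[0,4]^2$, $F(x)=(x_1+x_2-2,\ x_2-3)$, $x_0=(1/4,1/2)$, $\omega=1/2$ and $\Delta_0\ge4/\sqrt{\min\{\gamma,1\}}$. The assumptions of [1] hold; they do not require a zero in $\Omega$.

On the segment $x=(\tau-1,\,3-2\tau)$, $1<\tau\le5/4$, we have $g=-\tau(1,3)$, $d_1\ge\min\{\gamma,1\}$ and $d_2\ge1/2$. Hence the Newton step $-\tau(1,-2)$ solves (2.3). The model is exact, so the radius is never reduced. Each $\tau_k$ is a fraction with numerator divisible by 5 and denominator a power of 2, so $\tau_k\ne1$. All iterates therefore stay on the segment, and $\|D_k^{1/2}g_k\|^2\ge9/2$ for every $k$.

For the positive results we take short steps, and we cancel the $\gamma$-term in any component that would move uphill.

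**Algorithm 2.1**

**Initialization step** Choose $x_0\in\operatorname{int}\Omega$, $\gamma>0$, $\bar t>0$ and one of two models:

- (I) $B=0$;
- (II) $B=A^TA$, in the case $F(x)=Ax-b$.

Set $k=0$.

**Main step**

(1) Choose $t_k\in(0,\bar t\,]$ and put $\tilde D=\operatorname{diag}(\tilde d_i)=D(x_k)$.

(2) Compute the *trial step* $p$ from $p=-t_k\tilde D\hat g$, where $\hat g=g(x_k)+Bp$.

(3) If some indices satisfy $\tilde d_i>\delta_i(x_k)$ and $p_ig_i(x_k)>0$, reset $\tilde d_i=\delta_i(x_k)$ for all of them and return to (2).

(4) Set $x_{k+1}=x_k+p$, increase $k$ by one and go to (1).

A trial step solves (2.3) exactly for the scaling $\tilde D$ and the radius $\|\tilde D^{-1/2}p\|$, with multiplier $1/t_k$. Step (3) causes at most $n$ returns, and none for model (I). For the accepted step,

$$\tilde d_i>\delta_i\quad\Longrightarrow\quad g_i\ne0\ \text{ and }\ g_i\hat g_i\ge0.\tag{2.4}$$

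We put $T_k=t_0+\dots+t_{k-1}$. For a constant step parameter, $T_k$ is proportional to $k$.

## 3 Global convergence analysis

The following assumptions hold throughout this section.

**Assumption 1** $0<u_i-l_i\le U<\infty$ for all $i$.

**Assumption 2** $f$ is convex on $\mathbf R^n$, and $g$ is Lipschitz continuous with constant $L$.

The letters $c$ and $C$ denote positive constants that depend only on $\gamma$, $L$, $U$ and an upper bound for $f(x_0)$. In particular they do not depend on $n$.

Fix a minimizer $x^*$ of $f$ on $\Omega$, and put $g^*=g(x^*)$. For an accepted step from $x$ to $x^+=x+p$ with parameter $t$, write

$$e=f(x)-f(x^*),\qquad s=\|\tilde D^{1/2}g\|,\qquad Q=\|g-g^*\|^2/L.$$

A superscript $+$ marks values at $x^+$. Assumption 2 implies $f(y)\ge f(x)+g(x)^T(y-x)+\|g(y)-g(x)\|^2/(2L)$ for all $x,y$ [12, Theorem 2.1.5]. Hence

$$g^{*T}(x-x^*)+Q/2\le e\le g^T(x-x^*)-Q/2.\tag{3.1}$$

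Optimality gives $g_i^*(x_i-x_i^*)\ge0$ for each $i$, so $Q\le2e$. Since $f\ge0$, we also have $\|g\|\le\chi:=\sqrt{2Lf(x_0)}$ wherever $f\le f(x_0)$.

**Lemma 3.1** *Let $x\in\operatorname{int}\Omega$, $f(x)\le f(x_0)$ and $t\le t_*:=1/(4LU+4\chi)$. Then $t|\hat g_i|\le1/2$ for all $i$, $x^+\in\operatorname{int}\Omega$, and*

$$\|\tilde D^{1/2}\hat g\|\le s,\qquad e-e^+\ge(1-2LUt)ts^2\ge ts^2/2,\qquad s^2\le Ce,\qquad\|p\|\le Ct\sqrt e.\tag{3.2}$$

**Proof** The matrix $\tilde B=\tilde D^{1/2}B\tilde D^{1/2}$ is positive semidefinite with norm at most $LU$, and $\tilde D^{1/2}\hat g=(I+t\tilde B)^{-1}\tilde D^{1/2}g$. This gives the first inequality, and also

$$g^Tp\le-(1-LUt)ts^2,\qquad\|p\|\le t\sqrt U\,s\le tU\chi .$$

Thus $\|\hat g\|\le2\chi$ and $t|\hat g_i|\le1/2$. By (2.2) and (2.4), $\tilde d_i$ is at most the distance from $x_i$ to the bound toward which it moves. So $x^+$ is interior.

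The second inequality follows from $f(x^+)\le f(x)+g^Tp+L\|p\|^2/2$. Applying it to the step of model (I) with $t=t_*$ gives $s^2\le\|D^{1/2}g\|^2\le2e/t_*$. The last inequality follows. □

We next define a family of potentials. The function

$$\varphi_i(\xi)=\frac{\xi-x_i^*}{\min\{\xi-l_i,\,u_i-\xi\}}$$

is continuous and nondecreasing on $(l_i,u_i)$. Let $[y]_M$ be the truncation of $y$ to $[-M,M]$. For $\eta\in(0,1]$ and $M\in[2,\infty]$ put

$$\Phi(y)=[y]_M-(1-\eta)[y]_1,\qquad H(x)=\sum_{i=1}^n\int_{x_i^*}^{x_i}\Phi(\varphi_i(\xi))\,d\xi .$$

The function $\Phi$ is odd and nondecreasing, so each summand of $H$ is convex and nonnegative. Moreover $\eta|[y]_1|\le|\Phi(y)|\le\min\{|y|,M\}$.

For $\eta=1$ and $M=\infty$ we write $V$ for $H$ and call it the *entropy distance*. If $l=0$ and $x,x^*\le u/2$, then $V(x)=\sum_i\big(x_i^*\ln(x_i^*/x_i)-x_i^*+x_i\big)$.

**Lemma 3.2** *For $x\in\operatorname{int}\Omega$ we have $H(x)\le V(x)$, and $H(x)\le(1+\ln M)\|x-x^*\|_1$ if $M<\infty$. Also*

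$$H(x)\ge\frac{\eta}{2U}\|x-x^*\|^2,\qquad H(x)\ge\frac{3\eta}8\sum_i\delta_i(x)\,[\varphi_i(x_i)]_1^2 .\tag{3.3}$$

**Proof** The first claim is clear. Fix $i$ and put $a=|x_i-x_i^*|$. Let $\xi$ lie between $x_i^*$ and $x_i$, at distance $y$ from $x_i^*$. Its distance from the bounds is at least $\min\{y,a-y\}$, so $|\varphi_i(\xi)|\le a/(a-y)$. Also $|[\varphi_i(\xi)]_1|\ge y/U$. Integration proves the second and third claims.

For the last claim put $h=\min\{a,\delta_i\}=\delta_i|[\varphi_i(x_i)]_1|$. For $0<y<1$, let $\xi$ be at distance $(1-y)h$ from $x_i$ in the direction of $x_i^*$. Then $|\xi-x_i^*|\ge yh$, and $\xi$ is within $(2-y)\delta_i$ of a bound. Hence $|[\varphi_i(\xi)]_1|\ge(h/\delta_i)\,y/(2-y)$. The $i$th summand is therefore at least $\eta(2\ln2-1)h^2/\delta_i$, and $2\ln2-1>3/8$. □

The next lemma isolates the effect of $\gamma$. Put $m_i=\tilde d_i-\delta_i$ if $g_ig_i^*\le0$, and $m_i=0$ otherwise. Let $E=\sum_im_i|\hat g_i|$.

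**Lemma 3.3** *Suppose that the hypotheses of Lemma 3.1 hold, and that either $M=\infty$ or model (I) is used. With $\psi=4Ut/(\eta\gamma M)$,*

$$H^+\le(1+\psi)H-t\,(e+Q/2-\eta E-Cte)+2(1-\eta)\,ts\sqrt{H^+/\eta}.\tag{3.4}$$

*Moreover,*

$$E\le\gamma LQ+Cte,\qquad E^{3/2}\le\sqrt{\gamma n}\,s^2.\tag{3.5}$$

**Proof** Consider one coordinate and omit its index. If $\hat g=0$ it does not move. Otherwise, after a reflection, we may assume $\hat g<0$. Put $\tau=t|\hat g|\le1/2$ and $y=\varphi(x^+)$. Then $p=\tau\tilde d$, $\tilde d\le u-x$ and $\delta^+\le(1+\tau)\tilde d$.

By convexity, this coordinate increases $H$ by at most $p\Phi(y)$. We claim that

$$p\Phi(y)\le\tau(x^+-x^*)+(1-\eta)\tau\delta^+|[y]_1|+2\tau^2|x^+-x^*|+\eta\tau m+\frac{2t(x-x^*)^2}{\gamma M}.\tag{3.6}$$

Suppose first that $y\ge-M$. Then $\Phi(y)\le\Phi_\infty:=y-(1-\eta)[y]_1$. Since $\delta^+y=x^+-x^*$ and $|\Phi_\infty|\le|y|$, it suffices to prove

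$$p\Phi_\infty\le\tau\delta^+\Phi_\infty+2\tau^2\delta^+|\Phi_\infty|+\eta\tau m .$$

There are three cases.

- If $y\le0$, use $p\ge\tau\delta^+/(1+\tau)\ge(\tau-\tau^2)\delta^+$.
- If $y>0$ and $\delta^+=u-x^+$, then $\delta^+\ge(1-\tau)\tilde d$, so $p\le(\tau+2\tau^2)\delta^+$.
- If $y>0$ and $\delta^+=x^+-l$, then $y\le1$, so $\Phi_\infty\le\eta$. Also $p\le\tau\delta^++\tau(\tilde d-\delta)$. If $\tilde d>\delta$, then $g<0$ by (2.4), and $g^*\ge0$ because $x^*<u$. So $\tilde d-\delta=m$.

Now suppose that $y<-M$. Then model (I) is in use, so $\hat g=g$ and $\tilde d=d$. Put $a=x^*-x^+$, so that $0<a\le|x-x^*|$. We have $p\Phi(y)\le-\tau dM/2$, which proves (3.6) if $dM/2\ge a$. Otherwise $d<2a/M\le u-x$, and (2.1) gives $d\ge\gamma|g|$. Then $\tau a\le2ta^2/(\gamma M)$, so the right side of (3.6) is nonnegative while the left side is negative. This proves the claim.

We now sum (3.6) over the coordinates. The first terms give $-t\hat g^T(x^+-x^*)$. The vector $B(x-x^*)$ is $0$ or $g-g^*$, so (3.1) and (3.2) yield

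$$\hat g^T(x^+-x^*)=g^T(x-x^*)+p^TB(x-x^*)+\hat g^Tp\ge e+Q/2-Cte .$$

For the second terms use $\sum_i\delta_i^+\hat g_i^2\le3s^2/2$, the Cauchy–Schwarz inequality and (3.3) at $x^+$. They give at most $2(1-\eta)ts\sqrt{H^+/\eta}$. The third terms give at most $Ct^2e$, because

$$\sum_i\hat g_i^2|x_i^+-x_i^*|\le2U\|\hat g-g^*\|^2+2\chi\,g^{*T}(x^+-x^*)\le Ce .$$

The fourth terms give $\eta tE$. The last terms give at most $\psi H$ by (3.3). This proves (3.4).

If $m_i\hat g_i\ne0$, then $g_i\hat g_i>0$ and $g_ig_i^*\le0$. So $m_i\le\gamma|g_i-g_i^*|$ and $|\hat g_i|\le|\hat g_i-g_i^*|$. Hence

$$E\le\gamma\|g-g^*\|\,(\|g-g^*\|+L\|p\|)\le\gamma LQ+Cte .$$

Finally, $m_i\le\min\{\tilde d_i,\gamma|g_i|\}$. Two applications of Hölder's inequality give

$$E^{3/2}\le\sqrt n\sum_i(m_i|\hat g_i|)^{3/2}\le\sqrt{\gamma n}\sum_i\tilde d_i|g_i|^{1/2}|\hat g_i|^{3/2}\le\sqrt{\gamma n}\,s^2.\qquad\square$$

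**Theorem 3.1** *Let Assumptions 1 and 2 hold, and put $e_k=f(x_k)-f(x^*)$. Let $R_k=V(x_0)$. For model (I) one may instead take $R_k=\|x_0-x^*\|_1\ln(2+T_k)$. There are $\bar t,C>0$, depending only on $\gamma$, $L$, $U$, an upper bound for $f(x_0)$ and, in (c), on $\nu$, such that Algorithm 2.1 satisfies the following for all $k\ge1$.*

*(a) For every $\gamma>0$, $\ e_k\le C(R_k+\sqrt n)/T_k$.*

*(b) If $\gamma L<1$, then $e_k\le CR_k/T_k$.*

*(c) If $\gamma L\ge1$ and $\nu>2(\gamma L-1)$, then $e_k\le C(R_k/T_k)^{1/(1+\nu)}$.*

**Proof** Fix $k$ and write $\kappa=\gamma L$. Take $M=\infty$ for the first choice of $R_k$, and $M=2+4UT_k/(\eta\gamma)$ for the second. Then $H(x_0)\le CR_k$ by Lemma 3.2. The product of the factors $1+\psi$ over the first $k$ steps is at most 3.

In each case we find a function $W\ge0$ with

$$W^+\le(1+\psi)W-c\,te^{1+\nu},\tag{3.7}$$

where $\nu=0$ in (a) and (b). Since $e$ does not increase, (3.7) gives $cT_ke_k^{1+\nu}\le3W(x_0)$, which is the assertion. We may assume $e>0$, and we take $\bar t$ small.

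(a) Let $\eta=1$ and $W=H+8\sqrt{\gamma ne}$. If $E\le e/4$, then (3.7) follows at once from (3.4). If $E>e/4$, then (3.5) and (3.2) give

$$tE\le\frac{2\sqrt{\gamma n}\,ts^2}{\sqrt e}\le\frac{4\sqrt{\gamma n}\,(e-e^+)}{\sqrt e}\le8\sqrt{\gamma n}\,\big(\sqrt e-\sqrt{e^+}\big),$$

and (3.7) follows again.

(b) Let $\eta=1$ and $W=H$. Since $Q\le2e$, we have $e+Q/2-\kappa Q\ge(1-\kappa)e$. Now use (3.4) and (3.5).

(c) By enlarging $L$ slightly we may assume $\kappa>1$. Let $\eta=1/(2\kappa-1)$. Then

$$e+Q/2-\eta\kappa Q=e-\eta Q/2\ge(1-\eta)e,\qquad(1-\eta)/\eta=2(\kappa-1).$$

Choose $\zeta\in(0,1/2)$ with $\nu':=2(\kappa-1)/(1-2\zeta)<\nu$. Insert the inequality

$$2s\sqrt{H^+/\eta}\le(1-2\zeta)e+\frac{s^2H^+}{(1-2\zeta)\eta e}$$

into (3.4), and put $y=ts^2/e$. For small $\bar t$ we obtain

$$(1-\nu'y)H^+\le(1+\psi)H-\zeta(1-\eta)te .$$

By (3.2), $y\le Ct$. So for small $\bar t$,

$$(e^+/e)^\nu\le\exp\big(-\nu(1-2LUt)y\big)\le1-\nu'y .$$

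Thus $W=He^\nu$ satisfies (3.7). □

The $\ell_1$ form of these bounds is uniform over starting points arbitrarily close to the boundary. This requires $\gamma>0$. Indeed, for $\gamma=0$ and $F(x)=x-1/2$ on $[0,1]$, the number of steps needed to pass $1/4$ tends to infinity as $x_0\to0$.

The same potential also controls the iterates themselves.

**Theorem 3.2** *Let Assumptions 1 and 2 hold, let $\gamma>0$ be arbitrary, and let $\bar t$ be as in Theorem 3.1(a). If $T_k\to\infty$, then $\{x_k\}$ converges to a minimizer $\bar x$ of $f$ on $\Omega$. A bound is active at $\bar x$ only if it is active at every minimizer.*

**Proof** We have $e_k\to0$, so there is an accumulation point $\bar x$, and it is a minimizer. For every choice of $x^*$, the proof of Theorem 3.1(a) shows that $V(x_k)+8\sqrt{\gamma ne_k}$ does not increase.

For $x^*=\bar x$, this quantity tends to zero along a subsequence, and hence along the whole sequence. By (3.3), $x_k\to\bar x$.

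For any other $x^*$, the values $V(x_k)$ stay bounded. But $V(x)\to\infty$ if $x_i$ approaches a bound different from $x_i^*$. This proves the last statement. □

## 4 Lower bounds

Let $\mathcal P$ be the class of problems with $\Omega=[0,1]^n$, $n$ arbitrary, $F(x)=Ax-b$, $\|A\|\le1$, $\|F(x_0)\|\le1$, and $V(x_0)\le1$ for some minimizer. On this class we may take $L=U=1$.

The examples below have $b=0$ and $A$ nonsingular, so that $x^*=0$ is the only solution. They also satisfy $V(x_0)=\|x_0-x^*\|_1$, so they limit both forms of Theorem 3.1.

Given $\gamma>1$, put

$$\theta=\frac{1-\gamma^{-1/2}}8,\quad\rho=\frac{\theta^3}2,\quad\gamma'=\frac\gamma{(1+\theta)^2},\quad N=\Big\lfloor\frac{(1-5\theta)\gamma'}\rho\Big\rfloor,\quad\mu=N\rho .$$

Then $\mu\ge(1-7\theta)\gamma-\rho\ge(1-8\theta)\gamma=\sqrt\gamma$. Define $\sigma$ by $\mu=\rho^{-2\sigma}$. Thus

$$\sigma\ge\frac{\ln\gamma}{4\ln(2/\theta^3)}>0,\qquad\sigma\to\infty\ \text{ as }\gamma\to\infty.\tag{4.1}$$

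**The systems.** Fix $J\ge1$ and $Z>0$. Divide the variables into blocks $0,\dots,J$, where block $j$ has $N^{2j}$ members. Thus $n\le2N^{2J}$. Let $w_j=N^{-j}$, and let $v_j$ be the unit vector equal to $w_j$ on block $j$ and zero elsewhere. Define

$$Av_0=\theta v_0,\qquad Av_j=\theta v_j-v_{j-1}\quad(1\le j\le J),$$

and let $A$ be the identity on the orthogonal complement of the $v_j$. Then $A$ is nonsingular and $\|A\|\le1+\theta$.

The system in the theorems is $Ax/(1+\theta)=0$ on $[0,U]^n$, where $U=(2+\gamma')Z$. The iterates are unchanged if we use $Ax=0$ instead, with $\gamma'$ in place of $\gamma$ and each $t_k$ divided by $(1+\theta)^2$. We do so in the proofs.

For $x=\sum_jz_jv_j$ we have $Ax=\sum_jr_jv_j$ and $g=\sum_jG_jv_j$, where

$$r_j=\theta z_j-z_{j+1},\qquad G_j=\theta r_j-r_{j-1},\qquad z_{J+1}=r_{-1}=0 .$$

We write this as $r=Sz$ and $G=S^Tr$. Call $x$ *regular* if $z>0$, $r\ge0$ and $z_0\le Z$. The starting point $z_j=Z(\theta/N)^j$ is regular and has $\|x_0\|_1\le2Z$.

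Whenever $z\ge0$ and $r\ge0$, we have $G_0\ge0$ and

$$G_j\le\theta^2z_j\quad(j\ge0),\qquad\theta z_{j-1}-2z_j\le-G_j\le\theta z_{j-1}\quad(j\ge1).\tag{4.2}$$

At a regular point, $z_j\le Z$ and $G_j^-\le Z$. By the choice of $U$, the point is interior, and on block $j$ the distance to the bounds and the scaling have the values

$$\delta_j=w_jz_j,\qquad d_j=w_j(z_j+\gamma'G_j^-).\tag{4.3}$$

The span of the $v_j$ is invariant under $A$, $A^T$ and every diagonal matrix that is constant on blocks. So a trial step from a regular point has the form

$$z_j^+=z_j-t\tilde d_j\hat G_j .$$

Here $\hat G$ is evaluated at $\hat z=z$ for model (I) and at $\hat z=z^+$ for model (II). Write $a_j=\max\{0,z_j-z_j^+\}$.

**Lemma 4.1** *Consider a trial step from a regular point, with any $t>0$ for model (II), or with $tU\le1/2$ for model (I). Then the new point is regular, and*

$$a_j\le t\theta^2\tilde d_jz_j .\tag{4.4}$$

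**Proof** The matrices $S^TS$ and $S\tilde DS^T$ have nonpositive off-diagonal entries. For model (I),

$$z^+=(I-t\tilde DS^TS)z,\qquad r^+=(I-tS\tilde DS^T)r .$$

Both matrices are entrywise nonnegative with positive diagonal. For model (II),

$$z^+=(\tilde D^{-1}+tS^TS)^{-1}\tilde D^{-1}z,\qquad r^+=(I+tS\tilde DS^T)^{-1}r .$$

A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [14].

Hence $z^+>0$ and $r^+\ge0$ in both cases. Also $z_0^+\le z_0$, because $\hat G_0\ge0$. If $a_j>0$, then $\hat z_j\le z_j$, and (4.2) gives (4.4). □

The next lemma is the main point of the construction. While block $j$ decreases, the $\gamma$-term raises block $j+1$ to a fixed fraction of its height. The resulting $\ell_1$ mass of block $j+1$ is larger by the factor $\mu>1$.

Put $Z_j=\rho^jZ$. Call block $j$ *high* if $z_j\ge\theta Z_j$.

**Lemma 4.2** *Suppose that, at every regular iterate with a high block, the accepted step is a trial step covered by Lemma 4.1. Suppose also that each high block $j$ has the following properties.*

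*(i) Every trial step satisfies $a_j\le\theta z_j$.*

*(ii) If $j<J$ and the accepted step has $a_{j+1}=0$, then it has $a_j\le(1+\theta)t\theta^2w_jz_j^2$.*

*Then every iterate up to the first one with $z_J\ge Z_J$ is regular and has a high block. If there is no such first iterate, this holds for all iterates. At every regular point with a high block,*

$$\|Ax\|\ge\theta^2\rho^JZ/2 .\tag{4.5}$$

**Proof** Put $k_0=0$. Suppose $j<J$ and $z_j\ge Z_j$ at iteration $k_j$. Let $k_{j+1}$ be the first index $k\ge k_j$ with $z_{j+1}\ge Z_{j+1}$, or $\infty$ if there is none. We show that block $j$ is high for $k_j\le k<k_{j+1}$.

Consider an iterate in this range at which block $j$ is high. Then $2z_{j+1}<2Z_{j+1}\le\theta^2z_j$, so (4.2) gives $-G_{j+1}\ge\theta(1-\theta)z_j$. By (i) and (4.2), every trial step with $\hat z_{j+1}<Z_{j+1}$ satisfies

$$-\hat G_{j+1}\ge\theta(1-2\theta)z_j>0 .\tag{4.6}$$

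A trial step with $z_{j+1}^+\le z_{j+1}$ would have both $\hat z_{j+1}<Z_{j+1}$ and $\hat G_{j+1}\ge0$, which is impossible. So every trial step increases $z_{j+1}$, and this block is not reset.

If the accepted step has $z_{j+1}^+<Z_{j+1}$, then (4.3), (4.6) and (ii) yield

$$z_{j+1}^+-z_{j+1}\ge t\gamma'w_{j+1}\theta^2(1-\theta)(1-2\theta)z_j^2\ge(1-4\theta)\frac{\gamma'}N\,a_j .\tag{4.7}$$

Suppose that block $j$ first fails to be high at some $k$ with $k_j<k<k_{j+1}$. The values $a_j$ since iteration $k_j$ then add up to more than $(1-\theta)Z_j$. By (4.7),

$$z_{j+1}\ge(1-5\theta)\gamma'Z_j/N\ge Z_{j+1}$$

at iteration $k$. This contradicts $k<k_{j+1}$. Induction on $j$ proves the first assertion.

Finally, $z_j=\sum_{i\ge j}\theta^{j-i-1}r_i\le2\theta^{j-J-1}\|r\|$. For a high block this gives (4.5), since $\rho\le\theta$. □

Given $\varepsilon\in(0,1)$, we take the least $J$ with $\rho^J\le\varepsilon$. Since $N=\rho^{-1-2\sigma}$, we then have

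$$\rho^J>\rho\varepsilon,\qquad(N/\rho)^J\ge\varepsilon^{-2-2\sigma},\qquad\mu^{J/2}\ge\varepsilon^{-\sigma},\qquad n\le2(\rho\varepsilon)^{-2-4\sigma}.\tag{4.8}$$

**Theorem 4.1** *Let $\gamma>1$. There are $c,C>0$, depending only on $\gamma$, with the following property. For every $\varepsilon\in(0,1)$ there is a problem in $\mathcal P$ of dimension $n\le C\varepsilon^{-2-4\sigma}$ on which Algorithm 2.1, with either model and any $t_k\in(0,1/2]$, satisfies*

$$\|F(x_k)\|\ge c\,\varepsilon\qquad\text{whenever }T_k\le\varepsilon^{-2-2\sigma}.$$

**Proof** Take $Z=1/(2+\gamma')$. Then $U=1$ and $V(x_0)=\|x_0\|_1\le1$, so the problem belongs to $\mathcal P$. By Lemma 4.1 all iterates are regular, and (4.4) gives (i).

If the accepted step has $a_j>0$, then $\tilde d_j=w_jz_j$ by (2.4) and (4.3). Hence

$$a_j\le t\theta^2w_jz_j^2\qquad(0\le j\le J),\tag{4.9}$$

which gives (ii). It also gives $1/z_J^+\le1/z_J+2t\theta^2w_J$. So once $z_J$ has reached $Z_J$, it stays at least $Z_J/2$ as long as $T_k\le(N/\rho)^J$.

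By Lemma 4.2, every iterate with $T_k\le(N/\rho)^J$ therefore has a high block. Now apply (4.5) and (4.8). □

We turn to the method of [1] itself, with no safeguard and no restriction on the multipliers. That paper introduces a maximal radius $\Delta_{\max}$, although its update formula omits it. The next theorem assumes that this bound is respected.

**Theorem 4.2** *Let $\gamma>1$ and $\Delta_{\max}>0$. There are $U,c,C>0$, depending only on these two numbers, with the following property. For every $\varepsilon\in(0,1)$ there is a linear system on $[0,U]^n$, with unique solution $0$, matrix norm at most 1, $n\le C\varepsilon^{-2-4\sigma}$ and $\|x_0\|_1\le C$, on which the method of [1] with any radii $0<\Delta_k\le\Delta_{\max}$ satisfies*

$$\|F(x_k)\|\ge c\,\varepsilon\qquad\text{for all }k\le\varepsilon^{-\sigma}.$$

*No backtracking occurs in these iterations.*

**Proof** At a regular point, the solution of (2.3) satisfies $(B+\lambda D^{-1})p=-g$ with $\lambda\ge0$. If $\lambda>0$, it is a trial step of model (II) with $\tilde D=D$ and $t=1/\lambda$. If $\lambda=0$, then $z^+=0$ and $\hat G=0$. In both cases $z^+\ge0$ and $r^+\ge0$, and $a_i>0$ implies $\hat G_i\ge0$.

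We first bound the downward moves. Put $h_i=w_i+\sqrt{w_iz_i^+}$, $\Lambda=2N/\theta$ and $a_{-1}=0$. If $a_i>0$ and $i\ge1$, then (4.2) at $z^+$ gives $\theta z_{i-1}^+\le2z_i^+$. Consequently

$$h_{i-1}\le\Lambda h_i,\qquad G_i^-\le\theta z_{i-1}\le2z_i^++a_{i-1}.$$

The bound on $G_i^-$ by $2z_i^++a_{i-1}$ also holds for $i=0$. So for every $i$ with $a_i>0$, the trust-region constraint implies

$$a_i^2\le\Delta_{\max}^2d_i\le\Delta_{\max}^2w_i\big((1+2\gamma')z_i^++a_i+\gamma'a_{i-1}\big).$$

Apply this at an index attaining $K=\max_ia_i/h_i$. It gives

$$K^2\le\Delta_{\max}^2\big(1+2\gamma'+(1+\gamma'\Lambda)K\big).$$

Hence $K\le K_0$, where $K_0$ depends only on $\gamma$ and $\Delta_{\max}$.

Choose $Z$ so large that $\theta Z\ge1$ and $2\Lambda K_0(\theta Z)^{-1/2}\le\min\{\theta,1/\gamma'\}$. Let block $j$ be high, with $a_j>0$. Then $z_j/w_j\ge\theta Z\mu^j\ge1$, so $h_j\le2(\theta Z\mu^j)^{-1/2}z_j$. Therefore

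$$a_j\le\theta\mu^{-j/2}z_j,\qquad\gamma'a_{j-1}\le z_j .\tag{4.10}$$

This proves (i). It also excludes $\lambda=0$ when some block is high, so $x+p$ is then regular by Lemma 4.1. Moreover $f(x+p)-f(x)\le g^Tp/2$, since $p^TBp\le-g^Tp$. The full step is therefore accepted.

To prove (ii), let block $j$ be high, with $a_j>0$ and $a_{j+1}=0$. If $G_j<0$, then $j\ge1$ and

$$G_j^-\le\hat G_j-G_j\le\theta(a_{j-1}+a_{j+1})=\theta a_{j-1}.$$

By (4.10) and (4.3), $d_j\le(1+\theta)w_jz_j$. This is also true if $G_j\ge0$. Now (4.4) gives (ii).

Lemma 4.2 thus applies. Once $z_J\ge Z_J$, (4.10) keeps $z_J\ge(1-\theta)Z_J$ for a further $\lfloor\mu^{J/2}\rfloor$ steps. The conclusion follows from (4.5) and (4.8). □

For the Coleman–Li scaling, two blocks are enough.

**Theorem 4.3** *There is an absolute constant $c>0$ with the following property. For every integer $N\ge2$ there is a problem in $\mathcal P$ of dimension $N^2+1$ on which Algorithm 2.1 with the Coleman–Li scaling, either model and any $t_k\in(0,1/2]$ satisfies $\|F(x_k)\|\ge c$ whenever $T_k\le N$.*

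**Proof** Use the same construction with the given $N$ and with $\theta=1/8$, $\rho=\theta^3/2$, $J=1$, $Z=1/2$ and $U=1$. At a regular point, $d_j=w_jz_j$ if $G_j\ge0$, and $1/2\le d_j\le1$ if $G_j<0$. Lemma 4.1, property (i) and (4.9) hold with the same proofs.

In the proof of Lemma 4.2, inequality (4.7) is replaced by

$$z_1^+-z_1\ge t\theta(1-2\theta)z_0/2\ge a_0 .$$

Since $(1-\theta)Z>Z_1$, the same contradiction results. The last part of the proof of Theorem 4.1 now shows that (4.5) holds whenever $T_k\le N/\rho$. □

Fix a model and a scaling. Let $\beta$ be the supremum of the exponents $\beta'\ge0$ for which there are $t\in(0,1/2]$ and $C$ such that Algorithm 2.1 with $t_k\equiv t$ stays in $\operatorname{int}\Omega$ and satisfies $e_k\le Ck^{-\beta'}$ for all $k\ge1$ and all problems in $\mathcal P$.

**Corollary 4.1** *For the minimum-scaling, $\beta=1$ if $0<\gamma\le1$, and*

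$$\frac1{2\gamma-1}\le\beta\le\frac1{1+\sigma}<1\qquad\text{if }\gamma>1 .$$

*For the Coleman–Li scaling, $\beta=0$. Furthermore, no exponent $a<1/2$ allows $\sqrt n$ to be replaced by $n^a$ in Theorem 3.1(a) for all $\gamma$.*

**Proof** The lower estimates for $\beta$ come from Theorem 3.1(b) and (c).

To see that $\beta\le1$, take $n=1$, $F(x)=x/\sqrt{tk}$ with $tk\ge1$, and $x_0=1/2$. Each step multiplies $x$ by at least $1-1/(2k)$. So $x_k\ge1/4$ and $e_k\ge1/(32tk)$.

For $\gamma>1$, apply Theorem 4.1 with $\varepsilon=(tk)^{-1/(2+2\sigma)}$ and $k$ large. This gives $e_k\ge c(tk)^{-1/(1+\sigma)}$. It also gives $T_ke_k\ge c\,\varepsilon^{-2\sigma}$ in dimension $n\le C\varepsilon^{-2-4\sigma}$. So the exponent of $n$ in Theorem 3.1(a) must be at least $\sigma/(1+2\sigma)$, which tends to $1/2$ by (4.1).

For the Coleman–Li scaling, Lemma 3.1 remains valid, so $\beta'=0$ is admissible. Theorem 4.3 excludes every $\beta'>0$. □

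The threshold $\gamma L=1$ is thus exact for Algorithm 2.1. As $\gamma\downarrow1$, the loss $1-\beta$ lies between constant multiples of $(\gamma-1)/|\ln(\gamma-1)|$ and $\gamma-1$. We have not determined the exact value of $\beta$ above the threshold. For large $\gamma$ our estimates are of orders $1/\gamma$ and $1/\ln\gamma$, and this gap remains open.
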